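# Certifying a Search for Less Discriminatory Algorithms Against Robust Challenges on Fresh Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hays, Laufer, Barocas and Raghavan showed how a firm can certify that further retraining is unlikely to produce a less discriminatory model. Their certificate is conditional on the firm's dataset, so it does not cover a plaintiff or regulator who reruns the same pipeline on new data. We determine the sharp guarantee against such a challenger.

The firm runs an arbitrary randomized pipeline on $T$ random subsamples, each a fraction $\rho$ of one iid dataset. The challenger does the same on any number of independent datasets of the same size and distribution, at most $T$ times on each. An improvement counts only if it survives the replacement of any $r$ records in the challenger's subsample. For $r\ge C_\rho\,\eta^{-2}\log^3(T/\eta)$, we prove that the challenger's success probability is at most $1+\eta$ times the probability of an improvement when the pipeline is a Gaussian sample mean. This holds for every dataset size, and the Gaussian value is attained in the limit.

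Consequently, $\gamma^{-1/(1-\rho)+o(1)}$ retrainings certify that a fresh run succeeds with probability at most $\gamma$. No black-box search over subsamples has a smaller exponent, and $r$ must grow at least like $\log(1/\gamma)$. The proof rests on a Gaussian isoperimetric inequality for subsampling distributions. It also extends Hartigan's half-sample confidence interval, widened by $r\beta$, to every statistic with sensitivity $\beta$.

## 1 Introduction

A firm that uses a predictive model in lending, hiring or housing may be liable under U.S. disparate impact doctrine if an equally effective and less discriminatory model was available. Black et al. (2024) argue that firms should look for such less discriminatory algorithms (LDAs) themselves. The simplest search reruns the training pipeline with new splits and seeds and keeps the model with the smallest disparity.

Hays et al. (2025) asked when this search may end, and what evidence the firm can then show a court. They proved that, with high confidence, another run beats the first $T$ with probability at most about $(\log T)/T$. They condition throughout on the firm's dataset, which makes the runs independent.

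But the party who disputes the search need not use that dataset. An auditor may hold its own sample of applicants, and the firm will have a new one next year. Once the dataset is treated as random, the firm's runs are dependent. A dataset has room for only two disjoint half-samples, and it is not clear that a thousand overlapping ones show much more than two. For some pipelines they do not: the good model may depend on one rare record that the firm never saw.

We show that the problem has an exact answer once findings that hinge on a few records are set aside. **The pipeline that is hardest to certify is then the sample mean.**

**Our contributions.** Call an improvement *robust* if it survives the replacement of any $r$ records in the subsample that produced it. Our main result (Theorem 3.3) concerns a challenger who runs the firm's pipeline at most $T$ times on each of any number of independent datasets like the firm's. It bounds the probability of a robust improvement by an explicit Gaussian probability, up to a factor $1+\eta$. The required $r$ is polylogarithmic in $T$ and does not depend on the size of the dataset. No limit law or tail condition is assumed, and each run may itself be an adaptive search within its subsample.

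The Gaussian formula has two consequences, where $\rho$ is the fraction of the dataset used in each run.

- Against a run on fresh data, the correct bound on the improvement probability is $T^{-(1-\rho)+o(1)}$. The exponent cannot be improved by choosing the subsamples adaptively (Theorem 4.1).
- Against a challenger with one new dataset and $k$ runs, $T=k^{1+o(1)}$ runs make a robust improvement unlikely. A slightly longer search therefore withstands independent replication.

We also give a stopping rule that accounts for finite test sets (Theorem 3.4). It does not use the selection-effect assumption of Hays et al.

The technical core is an isoperimetric inequality for U-statistics whose order is proportional to the sample size (Theorem 3.2). It has uses beyond LDAs. For example, take any statistic that moves by at most $\beta$ when one record is replaced. The range of its values on 40 random half-samples, widened by an absolute constant times $\beta$, is a 95% confidence interval for the median of its sampling distribution (Corollary 3.5).

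**Related work.** Hays et al. (2025) introduced the certification problem and its formulation in terms of marginal gain. Luo and Barber (2024) showed that black-box tests of an algorithm's risk have little power unless the dataset is many times larger than the training set. Our tolerance of $r$ records is what avoids this kind of obstruction. Asking whether a finding survives a small change to the data follows Broderick et al. (2020), who study deletions.

Classical guarantees for subsampling need a vanishing sampling fraction and a limit law (Politis and Romano, 1994), or symmetry or asymptotic normality (Hartigan, 1969, 1975; Wu, 1990). For a deterministic statistic of $m$ records with sensitivity $\beta$, the bounded differences inequality gives a tolerance of order $\beta\sqrt m$. Ours is $r\beta$, with $r$ independent of $m$. Soloff et al. (2024) proved that subsample averaging is stable, with a bound governed by $\rho/(1-\rho)$. Lemma A.5 is an isoperimetric counterpart of their bound.

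Our method comes from Gaussian analysis. Bakry and Ledoux (1996) showed that the probit of a Gaussian-smoothed function is Lipschitz, and Bobkov (1997) proved Gaussian isoperimetry by tensorization (see also Bobkov and Götze, 1999). We prove versions of both facts for subsampling, with asymptotically sharp constants. The case of one run per challenger dataset is related to the theorem of Borell (1985) and to "Majority is Stablest" theorems (Mossel et al., 2010; Mossel, 2010; Isaksson and Mossel, 2012). Those theorems assume low influences, with thresholds that depend on the underlying probability space. Here the population is arbitrary, and the challenger's runs may also be dependent.

**Organization of the paper.** Section 2 gives the setting. Section 3 states the guarantees and Section 4 the lower bounds. Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Setting and model

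**Data and scores.** Records come from an unknown distribution $\mathcal D$ on a countable set. Countability serves only to avoid measurability questions. The firm holds $D=(X_1,\dots,X_n)$, drawn iid from $\mathcal D$. Fix $\rho\in(0,1)$ with $m=\rho n$ an integer, and put
$$L=\sqrt{\rho/(1-\rho)}.$$

A *sample* is a multiset of $m$ records. We write $\operatorname{dist}(S,S')$ for the least number of replacements that turn $S$ into $S'$. A run of the pipeline on sample $S$ with seed $\omega$ has a real *score* $f(S,\omega)$, and lower is better. The function $f$ is arbitrary. It may be the true disparate impact of the trained model, or the disparate impact measured on a held-out part of $S$. Models that fail an accuracy requirement can be given the worst score.

**Model distribution.** The firm draws independent uniform $m$-subsets $A_1,A_2,\dots$ of $[n]$ and iid seeds $\omega_1,\omega_2,\dots$. Its best score after $T$ runs is
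$$V_T=\min_{t\le T}f(D_{A_t},\omega_t).$$

**Certifying a sufficient search.** For an integer $r\ge0$, the *robust score* is
$$f_r(S,\omega)=\sup\{f(S',\omega):\operatorname{dist}(S,S')\le r\}.$$
A challenger with *plan* $\mathbf k=(k_1,\dots,k_d)$ draws $d$ independent datasets from $\mathcal D^n$ and makes $k_j\ge1$ runs on the $j$th, in the same way as the firm. Let $V'_{\mathbf k}$ be its lowest robust score. The challenge succeeds if $V'_{\mathbf k}<V_T$. Define
$$p_{\mathbf k}(u)=\mathbb P(V'_{\mathbf k}<u).$$
A certificate is a high-probability upper bound on $p_{\mathbf k}(V_T)$. For a single dataset we write $V'_k$ and $p_k$. Thus $p_1$ is the improvement probability of one run on fresh data.

**Stable pipelines.** Call $f$ *$\beta$-stable* if replacing one record of $S$ moves every quantile of $f(S,\cdot)$ by at most $\beta$. The distributions of both parties' scores depend only on the laws of the $f(S,\cdot)$. We may therefore take $\omega$ uniform on $(0,1)$ and let $f(S,\omega)$ be the $\omega$-quantile. In this representation $f_r\le f+r\beta$.

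For a $\beta$-stable pipeline, our bounds thus apply to every improvement larger than $r\beta$, with no further robustness requirement. Individual training trajectories may be chaotic, since only the distribution over seeds must be stable. Apart from Corollary 3.5, no result below assumes stability.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The symbol $C_\rho$ denotes a sufficiently large constant depending only on $\rho$.

## 3 Certificates Against Fresh Data

We begin with the sample mean, for which everything can be computed. We then state the inequality that compares other pipelines with it and deduce the main theorem. The last two subsections treat finite test sets and confidence intervals.

### 3.1 The sample mean

Two random subsamples share about a fraction $\rho$ of their records, so their means have correlation about $\rho$. Let $G_0,G_1,\dots$ be independent standard normals, and define
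$$W_T=\sqrt\rho\,G_0+\sqrt{1-\rho}\,\min_{1\le t\le T}G_t .$$
Let $W'_{\mathbf k}$ be the minimum of independent copies of $W_{k_1},\dots,W_{k_d}$, independent of everything else. Define $z_T(\delta)$ by $\mathbb P(W_T\ge z_T(\delta))=\delta$.

**Proposition 3.1.** *Let records be uniform on $\{-1,1\}$, and let $f(S)=\frac12+\frac1{2m}\sum_{x\in S}x$. Fix $\rho,r,T,\mathbf k$ and $\delta$. As $n\to\infty$,*
$$\mathbb P(V'_{\mathbf k}<V_T)\to\mathbb P(W'_{\mathbf k}<W_T),\qquad \mathbb P\Big(p_{\mathbf k}(V_T)\ge\mathbb P\big(W'_{\mathbf k}<z_T(\delta)\big)\Big)\to\delta .$$

No guarantee valid for all pipelines can improve on these values, whatever the radius $r$.

### 3.2 An isoperimetric inequality for subsampling

For a function $w$ from samples to $[0,1]$, let
$$Z_w(D)=\binom nm^{-1}\sum_{|A|=m}w(D_A).$$
If $w(S)$ is the probability that a run on $S$ beats some threshold, then $Z_w(D)$ is the success probability of one run on the dataset $D$. For the sample mean, $\Phi^{-1}(Z_w)$ is asymptotically normal with standard deviation $L$. The next theorem says that, with a tolerance of $r$ records, it is never more spread out than that.

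**Theorem 3.2.** *Let $B\ge1$, $0<\varepsilon\le\frac12$ and $r\ge C_\rho\,\varepsilon^{-2}\big(B^2+\log(1/\varepsilon)\big)^2$. Let $w,w^+$ map samples to $[0,1]$, with $w^+(S')\ge w(S)$ whenever $\operatorname{dist}(S,S')\le r$. Put $H=\Phi^{-1}(Z_w)$ and $H^+=\Phi^{-1}(Z_{w^+})$, allowing infinite values. Then for all $b,x,x'\in[-B,B]$ with $x\le x'$,*
$$\mathbb P(H<x')\le\Phi\Big(\frac{x'-b}L\Big)\quad\Longrightarrow\quad\mathbb P(H^+<x)\le\Phi\Big(\frac{x-b+\varepsilon}L\Big).$$

The proof has three steps. The gap between $w$ and $w^+$ leaves room for a function $v$ whose probit changes little when one record is replaced. For such a $v$, the $n$ leave-one-out changes in $\Phi^{-1}(Z_v)$ have Euclidean norm at most about $L$ on every dataset. A version of Bobkov's inequality turns this gradient bound into a comparison with $N(b,L^2)$.

### 3.3 Arbitrary pipelines

**Theorem 3.3 (Main theorem).** *Let $T\ge1$ and $\eta,\delta\in(0,\frac12]$, and suppose that*
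$$r\ \ge\ C_\rho\,\eta^{-2}\log^3\frac T{\eta\delta}.\tag{1}$$
*The following hold for every $n$, population $\mathcal D$ and score $f$.*

*(i) With probability at least $1-(1+\eta)\delta$ over the firm's data and runs, every plan with $\max_jk_j\le T$ satisfies*
$$p_{\mathbf k}(V_T)<\mathbb P\big(W'_{\mathbf k}<z_T(\delta)\big).$$

*(ii) Every plan with $\max_jk_j\le T$ satisfies*
$$\mathbb P(V'_{\mathbf k}<V_T)\le(1+\eta)\,\mathbb P(W'_{\mathbf k}<W_T).$$

For (ii) one may take $\delta=\frac12$. Together with Proposition 3.1, this identifies the worst case exactly. If $\max_jk_j\le T$, then
$$\lim_{r\to\infty}\ \sup_{n,\mathcal D,f}\ \mathbb P(V'_{\mathbf k}<V_T)=\mathbb P(W'_{\mathbf k}<W_T).$$

To interpret the formulas, recall that $\min_{t\le T}G_t+\sqrt{2\log T}\to0$ in probability.

**One fresh run.** For fixed $\delta$, part (i) certifies
$$p_1(V_T)<\Phi(z_T(\delta))=T^{-(1-\rho)+o(1)}.\tag{2}$$
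On the scale of exponents, $T$ overlapping runs are worth $T^{1-\rho}$ independent ones. Half-samples are worth $\sqrt T$, and 80% subsamples are worth $T^{1/5}$.

**An independent replication.** As $k,T\to\infty$,
$$\mathbb P(W'_k<W_T)=\Phi\Big(-\frac{\sqrt{\log T}-\sqrt{\log k}}L\Big)+o(1).$$
This tends to zero once $\sqrt{\log T}-\sqrt{\log k}\to\infty$, which is possible with $T=k^{1+o(1)}$.

### 3.4 Stopping with finite test sets

The firm does not observe true disparities. Suppose that each run randomly holds out $m_0$ of its $m$ records and trains a model $h_t$ on the rest. The true loss of a model is $Q(h)=\mathbb E_{X\sim\mathcal D}\,\ell(h,X)$. We assume that $Q\in[0,1]$ and that $\ell$ takes values in an interval of length $\Lambda$. This includes the selection-rate disparity used by Hays et al. Let $\hat Q_t$ be the held-out average loss of $h_t$.

> **Algorithm 1: LDA search with a fresh-data certificate**
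>
> *Input:* threshold $\gamma>0$, confidence parameter $\delta\le\frac12$, challenger budget $k$.
>
> 1. Put $\bar p_t=\mathbb P(W_k<z_t(\delta))$. Let $T$ be the least $t\ge k$ with $\bar p_t\le\gamma$, and put $\Delta=\Lambda\sqrt{\log(2T/\delta)/(2m_0)}$.
> 2. For $t=1,2,\dots$, make a run and set $\hat U_t=\min_{s\le t}\hat Q_s$.
> 3. Stop at the first $\tau\ge k$ with $\min\{1,\hat U_\tau+\Delta\}\,\bar p_\tau\le\gamma$. Return a model $h^*$ attaining $\hat U_\tau$.

The algorithm stops by time $T$, which is $\gamma^{-1/(1-\rho)+o(1)}$ for fixed $k$ and $\delta$. Let $\mathbb E'$ denote expectation over the challenger alone.

**Theorem 3.4.** *Let $\eta\in(0,\frac12]$, and let $r$ satisfy (1) for the $T$ of Algorithm 1. Each of the following holds with probability at least $1-(2+\eta)\delta$.*

*(a) Take the score to be the held-out loss, and let $h'$ be a challenger's model attaining $V'_k$. Then*
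$$\mathbb E'\big[(Q(h^*)-Q(h'))\,\mathbf 1\{V'_k<\hat U_\tau\}\big]\le\gamma .$$

*(b) Take the score to be the true loss. Then*
$$\mathbb E'\big[(Q(h^*)-2\Delta-V'_k)_+\big]\le\gamma .$$

Part (a) bounds the true benefit of collecting a new dataset, retraining $k$ times, and switching if a model tests robustly better. Part (b) allows the challenger to know true losses exactly, and bounds its robust gain beyond the firm's evaluation margin $2\Delta$.

### 3.5 Half-sample confidence intervals

Hartigan (1969, 1975) showed that the range of $T$ half-sample values misses the target with probability $2/(T+1)$, under symmetry or in a normal limit. With a tolerance, this is essentially an upper bound for all stable statistics.

**Corollary 3.5.** *Let $\rho=\frac12$, let $f$ be $\beta$-stable, and let $\mathrm{med}$ be a median of $f(S,\omega)$ for $S\sim\mathcal D^m$. Let $\eta\in(0,\frac12]$ and $r\ge C\eta^{-2}\log^3(T/\eta)$, where $C$ is an absolute constant. Then*
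$$\mathbb P\Big(\min_{t\le T}f(D_{A_t},\omega_t)-r\beta\ \le\ \mathrm{med}\ \le\ \max_{t\le T}f(D_{A_t},\omega_t)+r\beta\Big)\ge1-\frac{2(1+\eta)}{T+1}.$$

Taking $T=40$ and $\eta=1/40$ gives 95% coverage.

## 4 Lower Bounds

Proposition 3.1 shows that Theorem 3.3 is sharp for random subsamples. A firm might hope to do better by choosing its subsamples. A *black-box strategy* sees $D$, adaptively chooses $m$-subsets of $[n]$, and observes their scores. It has no other access to $f$.

**Theorem 4.1.** *Fix $\rho$, $r$ and $z>0$, and let $T\le\frac14\exp\big(z^2/(2(1-\rho))\big)$. For all large $n$ there is a population with the following property. For every black-box strategy making $T$ runs, there is a $\{0,1\}$-valued score such that*

- *a fresh sample has robust score $0$ with probability at least $\Phi(-z)/2$, and*
- *with probability at least $1/5$, all of the strategy's scores equal $1$.*

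Take $\Phi(-z)=4\gamma$. Certifying an improvement probability of at most $\gamma$ with confidence above $4/5$ then requires $\gamma^{-1/(1-\rho)+o(1)}$ runs. This matches (2).

The robustness requirement is also necessary, even with unlimited retraining.

**Proposition 4.2.** *Fix $\rho$ and $r\ge0$. For all large $n$ there are a population and a $\{0,1\}$-valued score such that a fresh sample has robust score $0$ with probability at least $(\rho/5)^{3(r+1)}$, while with probability at least $1/2$ every subsample of $D$ has score $1$.*

Thus a certificate at level $\gamma$ that is valid for all pipelines needs $r$ of order at least $\log(1/\gamma)$.

## 5 Discussion

A search on one dataset does give evidence about what others will find. The strength of that evidence depends on the sampling fraction as well as the number of runs, so a report of an LDA search should state both. The results also suggest a division of burdens: the firm shows that it made enough runs, and the challenger shows that its alternative is not the product of a few records.

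The guarantee has limits. It covers challengers who use the same pipeline, population and dataset size, and it does not show that no LDA exists. We have not optimized $C_\rho$, and the radius given by our proof is meaningful only for large datasets. Our bounds also leave a gap between the necessary radius $\log(1/\gamma)$ and the sufficient radius $\log^3(1/\gamma)$. Closing this gap, obtaining practical constants, and treating challengers with larger datasets remain open.

## A Deferred proofs

### A.1 Deferred proof for Section 3.1

*Proof of Proposition 3.1.* Given the subsets, the vector $(m^{-1/2}\sum_{i\in A_t}X_i)_{t\le T}$ is a sum of independent centered vectors with entries bounded by $m^{-1/2}$. Its covariances are $|A_s\cap A_t|/m$, which tend to $\rho$ in probability for $s\ne t$. By the Lindeberg central limit theorem, $2\sqrt m\,(V_T-\frac12)$ converges in law to $W_T$.

Since $f\le f_r\le f+r/m$, the independent variable $2\sqrt m\,(V'_{\mathbf k}-\frac12)$ likewise converges to $W'_{\mathbf k}$. Both limits have continuous, strictly increasing distribution functions, so the distribution functions converge uniformly. Both claims follow. ∎

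### A.2 Deferred proofs for Section 3.2

Let $\mathcal I=\varphi\circ\Phi^{-1}$. This function is concave, is symmetric about $\frac12$, vanishes at $0$ and $1$, and satisfies $\mathcal I''=-1/\mathcal I$. Throughout, $M\ge1$, and $[y]_M$ denotes $y$ clipped to $[-M,M]$.

Call a function $g$ on samples or on $\{0,1\}^n$ *$(\lambda,M)$-smooth* if $|\Phi^{-1}(g)|\le M$ and changing one record or coordinate changes $\Phi^{-1}(g)$ by at most $\lambda$. The second condition is Gaussian differential privacy (Dong et al., 2022) for a one-bit output. It is preserved by averaging.

**Lemma A.1.** *If random variables $g,g'\in(0,1)$ satisfy $|\Phi^{-1}(g)-\Phi^{-1}(g')|\le\lambda$, then $|\Phi^{-1}(\mathbb Eg)-\Phi^{-1}(\mathbb Eg')|\le\lambda$.*

*Proof.* The map $\psi(s)=\Phi(\Phi^{-1}(s)+\lambda)$ has the decreasing derivative $\exp(-\lambda\Phi^{-1}(s)-\lambda^2/2)$, so it is concave. Hence $\mathbb Eg\le\mathbb E\psi(g')\le\psi(\mathbb Eg')$. Now exchange $g$ and $g'$. ∎

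**Lemma A.2.** *Let $0<\kappa\le1$, and let $J\subseteq[-M,M]$ be a closed interval of length at most $\kappa/M$. Let the random variable $g$ and the constant $c$ lie in $\Phi(J)$. Then*
$$\big(\mathbb E\,\mathcal I(g)\big)^2+e^{-\kappa}\operatorname{Var}g\le\mathcal I(\mathbb Eg)^2,\tag{3}$$
$$\mathcal I(\mathbb Eg)\le\mathbb E\sqrt{\mathcal I(g)^2+e^{2\kappa}(g-c)^2}.\tag{4}$$

*Proof.* Let $\varphi_-$ and $\varphi_+$ be the minimum and maximum of $\varphi$ on $J$. Then $\varphi_+\le e^\kappa\varphi_-$. Taylor's theorem at $\mathbb Eg$ gives
$$\frac{\operatorname{Var}g}{2\varphi_+}\le\mathcal I(\mathbb Eg)-\mathbb E\,\mathcal I(g)\le\frac{\operatorname{Var}g}{2\varphi_-}.$$
Multiplying the first inequality by $\mathcal I(\mathbb Eg)+\mathbb E\,\mathcal I(g)\ge2\varphi_-$ proves (3).

The second inequality gives $\mathcal I(\mathbb Eg)\le\mathbb E[\mathcal I(g)+(g-c)^2/(2\varphi_-)]$. Since $|g-c|\le\kappa\varphi_+$,
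$$\Big(\mathcal I(g)+\frac{(g-c)^2}{2\varphi_-}\Big)^2\le\mathcal I(g)^2+\Big(e^\kappa+\frac{\kappa^2e^{2\kappa}}4\Big)(g-c)^2 .$$
The last coefficient is at most $e^{2\kappa}$, because $\kappa^2/4\le1-e^{-\kappa}$. This proves (4). ∎

We tensorize both inequalities. The first argument follows Bobkov (1997).

**Lemma A.3.** *Let $X_1,\dots,X_n$ be independent, and let $Y,Y_1,\dots,Y_n$ be functions of them with values in $[-M,M]$. Suppose that $Y_i$ does not depend on $X_i$ and that $|Y-Y_i|\le\kappa/(2M)$, where $0<\kappa\le1$. Then*
$$\mathcal I\big(\mathbb E\,\Phi(Y)\big)\le\mathbb E\Big[\varphi(Y)\sqrt{1+e^{4\kappa}\textstyle\sum_i(Y-Y_i)^2}\Big].$$

*Proof.* Put $g=\Phi(Y)$ and $g_i=\Phi(Y_i)$. Let a superscript $(j)$ denote averaging over $X_1,\dots,X_j$, and let $\mathbb E_j$ average over $X_j$ alone. Define
$$R_j=\sqrt{\mathcal I(g^{(j)})^2+e^{2\kappa}\textstyle\sum_{i>j}\big(g^{(j)}-g_i^{(j)}\big)^2}.$$

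Fix $X_{j+1},\dots,X_n$. Then $c=g_j^{(j-1)}$ is a constant. By Lemma A.1, $\Phi^{-1}(g^{(j-1)})$ is within $\kappa/(2M)$ of $\Phi^{-1}(c)$ for every value of $X_j$. So (4) gives $\mathcal I(g^{(j)})\le\mathbb E_j a$, where
$$a=\sqrt{\mathcal I(g^{(j-1)})^2+e^{2\kappa}(g^{(j-1)}-c)^2}.$$
Consider the vector with entries $a$ and $e^\kappa(g^{(j-1)}-g_i^{(j-1)})$ for $i>j$. Its norm is $R_{j-1}$, and its $\mathbb E_j$-average has norm at least $R_j$. By convexity of the norm, $R_j\le\mathbb E_jR_{j-1}$.

Hence $\mathcal I(\mathbb Eg)=R_n\le\mathbb ER_0$. Finally, $\mathcal I(g)=\varphi(Y)$ and $|g-g_i|\le e^\kappa\varphi(Y)|Y-Y_i|$. ∎

**Lemma A.4.** *Let $\xi_1,\dots,\xi_n$ be iid Bernoulli$(\rho)$, and put $\chi_i=(\xi_i-\rho)/\sqrt{\rho(1-\rho)}$. If $g=g(\xi)$ is $(\lambda,M)$-smooth and $0<M\lambda\le1$, then*
$$\sum_i\big(\mathbb E[g\chi_i]\big)^2\le e^{M\lambda}\,\mathcal I(\mathbb Eg)^2 .$$

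*Proof.* We induct on $n$. The case $n=0$ is trivial. Let $\bar g=\mathbb E[g\mid\xi_1]$, so that $(\mathbb E[g\chi_1])^2=\operatorname{Var}\bar g$. Apply the inductive hypothesis given $\xi_1$, and then convexity of the norm. This shows that the vector $(\mathbb E[g\chi_i])_{i>1}$ has norm at most $e^{M\lambda/2}\,\mathbb E\,\mathcal I(\bar g)$. The whole sum is therefore at most
$$e^{M\lambda}\Big[\big(\mathbb E\,\mathcal I(\bar g)\big)^2+e^{-M\lambda}\operatorname{Var}\bar g\Big].$$
By Lemma A.1, inequality (3) applies to $\bar g$ with $\kappa=M\lambda$. ∎

The next lemma relates the choice of subsample to the removal of a record.

**Lemma A.5.** *Let $v$ be a $(\lambda,M)$-smooth function on samples. Suppose that $0<M\lambda\le1$ and $n\rho(1-\rho)\ge1$. Let $Z=Z_v(D)$, and let $Z_i$ be the average of $v(D_A)$ over the $m$-subsets $A$ that omit $i$. Put $\tilde H=\Phi^{-1}(Z)$ and $\tilde H_i=\Phi^{-1}(Z_i)$. Then for every $D$,*
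$$|\tilde H-\tilde H_i|\le\lambda,\qquad\Big(\sum_i(\tilde H-\tilde H_i)^2\Big)^{1/2}\le L_1:=e^{3M\lambda/2}L\Big(1-\frac1{2\sqrt{n\rho(1-\rho)}}\Big)^{-1}.$$

*Proof.* Fix $D$. Give the indices independent uniform labels in $(0,1)$. Let $A$ consist of the $m$ indices with the smallest labels, and let $\xi_i$ indicate that label $i$ is at most $\rho$. Changing one label changes $A$ by at most one swap.

Setting label $i$ to $1$ makes $A$ uniform among the subsets that omit $i$. Lemma A.1 therefore gives the first claim. Flipping $\xi_i$ requires redrawing only label $i$, so the same lemma shows that $g(\xi)=\mathbb E[v(D_A)\mid\xi]$ is $(\lambda,M)$-smooth. Also $\mathbb Eg=Z$.

By symmetry, $\mathbb E[\xi_i-\rho\mid A]=\theta\,(\mathbf 1\{i\in A\}-\rho)$ for a constant $\theta$. Let $N=\sum_i\xi_i$, which is binomial with mean $m$. Since $\sum_{i\notin A}\xi_i=(N-m)_+$,
$$(n-m)\rho(1-\theta)=\mathbb E(N-m)_+=\tfrac12\mathbb E|N-m|\le\tfrac12\sqrt{n\rho(1-\rho)}.$$
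Thus $\theta\ge1-1/\big(2\sqrt{n\rho(1-\rho)}\big)$.

Next, $\mathbb E[v(D_A)(\mathbf 1\{i\in A\}-\rho)]=(1-\rho)(Z-Z_i)$. It follows that
$$\mathbb E[g\chi_i]=\mathbb E[v(D_A)\chi_i]=\theta\,(Z-Z_i)/L .$$
Lemma A.4 now gives $\sum_i(Z-Z_i)^2\le e^{M\lambda}L^2\varphi(\tilde H)^2/\theta^2$. To finish, use $|Z-Z_i|\ge e^{-M\lambda}\varphi(\tilde H)|\tilde H-\tilde H_i|$. ∎

*Proof of Theorem 3.2.* Suppose first that $r\ge m$. Then $w^+\ge\sup w$ everywhere. The hypothesis gives $\mathbb P(H\ge x')>0$, so $\sup w\ge\Phi(x')$ and $\mathbb P(H^+<x)=0$.

Assume from now on that $r<m$. Constants in $O(\cdot)$ depend only on $\rho$. It suffices to prove the conclusion with $O(\varepsilon)$ in place of $\varepsilon$, for all $\varepsilon$ small enough in terms of $\rho$. Rescaling $\varepsilon$ then only changes $C_\rho$.

*Step 1: parameters.* Put
$$B_1=B+\frac{2B}L+1,\quad M=2\sqrt{B_1^2+2\log(1/\varepsilon)},\quad\kappa=\frac\varepsilon B,\quad\sigma=\frac\varepsilon M,\quad\lambda=\frac{\kappa\sigma}{2M}.$$
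For large $C_\rho$ we have $r\ge4BM^3/\varepsilon^2$. Hence $r\lambda\ge2M$ and $n\rho(1-\rho)>r(1-\rho)\ge(1-\rho)/\kappa^2$. Both $\sigma$ and $M\lambda$ are at most $\kappa$. So the numerical hypotheses of Lemma A.5 hold, and $L_1=L+O(\kappa)$.

Since $Me^{-M^2/2}\le e^{-M^2/4}=\varepsilon^2e^{-B_1^2}$ and $B\le e^{B_1^2/2}$, we have
$$\Phi(-M)\le\varphi(M)\le\kappa\sigma\,\varphi(B_1).\tag{5}$$
In particular,
$$\Phi(a)+\Phi(-M)\le\Phi(a+\varepsilon)\quad\text{whenever }[a,a+\varepsilon]\subseteq[-B_1,B_1].\tag{6}$$

*Step 2: a smooth function between $w$ and $w^+$.* Following McShane's extension formula, define
$$v(S)=\Phi\Big(\sup_{S'}\big\{[\Phi^{-1}(w(S'))]_M-\lambda\operatorname{dist}(S,S')\big\}\Big).$$
This function is $(\lambda,M)$-smooth. The term $S'=S$ shows that $v\ge w-\Phi(-M)$. Terms at distance greater than $r$ are at most $-M$, and the other terms are at most $\max\{\Phi^{-1}(w^+(S)),-M\}$. So $v\le w^++\Phi(-M)$. With $\tilde H=\Phi^{-1}(Z_v)$, averaging gives
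$$\Phi(H)-\Phi(-M)\le\Phi(\tilde H)\le\Phi(H^+)+\Phi(-M).\tag{7}$$

*Step 3: a differential inequality.* Let $G$ be an independent standard normal, and put
$$F(a)=\mathbb P(\tilde H+\sigma G<a)=\mathbb E\,\Phi\big((a-\tilde H)/\sigma\big).$$
This function is smooth and has positive derivative. Apply Lemma A.3 to $Y=[(a-\tilde H)/\sigma]_M$ and $Y_i=[(a-\tilde H_i)/\sigma]_M$. By Lemma A.5, $|Y-Y_i|\le\lambda/\sigma=\kappa/(2M)$ and $\sum_i(Y-Y_i)^2\le L_1^2/\sigma^2$. With $L_2=\sqrt{\sigma^2+e^{4\kappa}L_1^2}=L+O(\kappa)$, we obtain
$$\mathcal I\big(\mathbb E\,\Phi(Y)\big)\le\frac{L_2}\sigma\,\mathbb E\,\varphi(Y)\le L_2\Big(F'(a)+\frac{\varphi(M)}\sigma\Big).$$

We also have $|F(a)-\mathbb E\,\Phi(Y)|\le\Phi(-M)$. Concavity and symmetry give $|\mathcal I(s)-\mathcal I(t)|\le\mathcal I(|s-t|)$, so $\mathcal I(F(a))\le\mathcal I(\mathbb E\,\Phi(Y))+\varphi(M)$. Using $L_2\ge\sigma$ and (5),
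$$\mathcal I(F(a))\le L_2\big(F'(a)+2\kappa\,\varphi(B_1)\big).$$
Wherever $|\Phi^{-1}(F(a))|\le B_1$, it follows that $(\Phi^{-1}\circ F)'(a)\ge1/L_2-2\kappa$. The inverse function $q=F^{-1}\circ\Phi$ therefore satisfies
$$q'\le L+O(\kappa)\quad\text{on }[-B_1,B_1].\tag{8}$$

*Step 4: conclusion.* Put $y=(x-b)/L$ and $y'=(x'-b)/L$. Both lie in $[-2B/L,2B/L]$. Let $K\ge1$ be a constant to be chosen. If $y+K\varepsilon>y'$, then $H^+\ge H$ gives
$$\mathbb P(H^+<x)\le\mathbb P(H<x')\le\Phi(y+K\varepsilon),$$
and we are done. So assume that $y+K\varepsilon\le y'$.

By (6) and (7), $\tilde H<x'-\varepsilon$ implies $H<x'$. Since $\sigma M=\varepsilon$,
$$F(x'-2\varepsilon)\le\mathbb P(H<x')+\Phi(-M)\le\Phi(y'+\varepsilon).$$
That is, $q(y'+\varepsilon)\ge x'-2\varepsilon$. Integrate (8) over $[y+K\varepsilon,\,y'+\varepsilon]$, an interval of length at most $2B/L$. This gives
$$q(y+K\varepsilon)\ge x-2\varepsilon+L(K-1)\varepsilon-O(\varepsilon),$$
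where the $O(\varepsilon)$ term does not depend on $K$. Choose $K$, depending only on $\rho$, so that the right side is at least $x+2\varepsilon$. Then $F(x+2\varepsilon)\le\Phi(y+K\varepsilon)$.

By (6) and (7) again, $H^+<x$ implies $\tilde H<x+\varepsilon$. Therefore
$$\mathbb P(H^+<x)\le F(x+2\varepsilon)+\Phi(-M)\le\Phi\big(y+(K+1)\varepsilon\big).\qquad∎$$

### A.3 Deferred proofs for Section 3.3

We first compare the two searches at a fixed threshold, by a single-crossing argument in the style of Karlin and Novikoff (1963).

**Proposition A.6.** *Let $\eta,\zeta\in(0,\frac12]$, $1\le k\le T$ and $r\ge C_\rho\,\eta^{-2}\log^3(T/(\eta\zeta))$. For all real $u$ and $z$,*
$$p_k(u)\ge\mathbb P(W_k<z)\quad\Longrightarrow\quad\mathbb P(V_T\ge u)\le(1+\eta)\,\mathbb P(W_T\ge z)+\zeta .$$

*Proof.* Put $B_0=\sqrt{2\log(8T/\zeta)}$, so that $\Phi(-B_0)\le\zeta/(16T)$. Suppose first that $|z|\le B_0$. Set
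$$B=\frac{B_0}{\sqrt{1-\rho}},\qquad b=\frac z{\sqrt{1-\rho}},\qquad\varepsilon=\frac{\eta\min\{1,L\}}{4B_0}.$$
Theorem 3.2 applies with these parameters to
$$w(S)=\mathbb P_\omega(f_r(S,\omega)<u),\qquad w^+(S)=\mathbb P_\omega(f(S,\omega)<u).$$

Write $F(x)=\mathbb P(H<x)$, $F^+(x)=\mathbb P(H^+<x)$ and $F^*(x)=\Phi((x-b)/L)$. Note that $F^+\le F$. Let $\mu_j$ be the law of the minimum of $j$ independent standard normals. Runs are independent given the dataset, so
$$1-p_k(u)=\mathbb E(1-\Phi(H))^k=\int F\,d\mu_k,\qquad\mathbb P(V_T\ge u)=\int F^+d\mu_T .$$
Also $\mathbb P(W_j\ge z)=\int F^*d\mu_j$. The hypothesis thus says that $\int(F-F^*)\,d\mu_k\le0$.

Because $k\le T$, the density ratio
$$R(x)=\frac{d\mu_T}{d\mu_k}(x)=\frac Tk\,(1-\Phi(x))^{T-k}$$
is nonincreasing. Let $x_0$ be the supremum of the $x\in[-B,B]$ with $F(x)\le F^*(x)$, or $-B$ if there are none. We claim that for $x\in[-B,B]\setminus\{x_0\}$,
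$$\big(F^+(x)-F^*(x+\varepsilon)\big)R(x)\le\big(F(x)-F^*(x)\big)R(x_0).\tag{9}$$
The bracket on the left never exceeds the bracket on the right. If $x<x_0$, the left bracket is nonpositive by Theorem 3.2, and $R(x)\ge R(x_0)$. If $x>x_0$, the right bracket is positive, and $R(x)\le R(x_0)$. This proves (9).

Outside $[-B,B]$, the left side of (9) exceeds the right by at most $2T/k$. That region has $\mu_k$-measure at most $2k\Phi(-B_0)$. Integrating against $\mu_k$ gives
$$\mathbb P(V_T\ge u)\le\int F^*(x+\varepsilon)\,d\mu_T(x)+4T\Phi(-B_0).$$

The integral is the probability of $\{W_T\ge z\}$ when $G_0$ is given mean $s=\varepsilon/L\le\eta/(4B_0)$. On $\{G_0\le B_0+s\}$, the likelihood ratio of this shift is at most $e^{2sB_0}\le1+\eta$. The complement has shifted probability $\Phi(-B_0)$. Hence
$$\mathbb P(V_T\ge u)\le(1+\eta)\,\mathbb P(W_T\ge z)+5\zeta/16.\tag{10}$$

If $z>B_0$, the hypothesis also holds at $B_0$. Then (10) and $\mathbb P(W_T\ge B_0)\le\Phi(-B_0)$ give $\mathbb P(V_T\ge u)\le\zeta$. If $z<-B_0$, then $\mathbb P(W_T\ge z)\ge1-T\Phi(-B_0)\ge1-\zeta$, and the conclusion is trivial. ∎

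*Proof of Theorem 3.3.* We use Proposition A.6 with $\eta/2$ in place of $\eta$ and with $\zeta=\eta\delta/(4T)$. Condition (1) permits this.

For $k\le T$, define $\alpha_k(u)\in[-\infty,\infty]$ by $\mathbb P(W_k<\alpha_k(u))=p_k(u)$. Let $\alpha=\max_{k\le T}\alpha_k$, a nondecreasing function. The challenger's datasets are independent, so every plan with $\max_jk_j\le T$ satisfies
$$p_{\mathbf k}(u)=1-\prod_j\big(1-p_{k_j}(u)\big)\le\mathbb P\big(W'_{\mathbf k}<\alpha(u)\big).\tag{11}$$

Fix a real $z$. The set $\{u:\alpha(u)\ge z\}$ is closed upward, and each of its points satisfies the hypothesis of Proposition A.6 for some $k$. The probability that $V_T$ lies in this set is the supremum of $\mathbb P(V_T\ge u)$ over its points. So
$$\mathbb P(\alpha(V_T)\ge z)\le(1+\eta/2)\,\mathbb P(W_T\ge z)+\zeta.\tag{12}$$

For (i), take $z=z_T(\delta)$. With probability at least $1-(1+\eta)\delta$ we have $\alpha(V_T)<z_T(\delta)$. The claim follows from (11), since the distribution function of $W'_{\mathbf k}$ is strictly increasing.

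For (ii), use (11) and then apply (12) conditionally on $W'_{\mathbf k}$:
$$\mathbb P(V'_{\mathbf k}<V_T)\le\mathbb P\big(W'_{\mathbf k}<\alpha(V_T)\big)\le(1+\eta/2)\,\mathbb P(W'_{\mathbf k}<W_T)+\zeta .$$
Jensen's inequality over $G_0$ gives $\mathbb P(W_T\ge z)\ge(1-\Phi(z))^T$. Moreover, $W'_{\mathbf k}$ is bounded above by a standard normal variable independent of $W_T$. Hence $\mathbb P(W'_{\mathbf k}<W_T)\ge1/(T+1)\ge2\zeta/\eta$, which absorbs the term $\zeta$. ∎

### A.4 Deferred proofs for Sections 3.4 and 3.5

*Proof of Theorem 3.4.* Generate all $T$ runs in advance. We first show that, for any score and any nondecreasing $\psi\ge0$,
$$\mathbb P\big(\exists\,t\in\{k,\dots,T\}:\ \psi(V_t)\,\bar p_t\le\gamma<\psi(V_t)\,p_k(V_t)\big)\le(1+\eta)\delta.\tag{13}$$

The set $\mathcal B=\{u:\psi(u)p_k(u)>\gamma\}$ is closed upward. Let $t^*$ be the least $t\in\{k,\dots,T\}$ for which some $u_0\in\mathcal B$ has $\psi(u_0)\bar p_t\le\gamma$. If there is no such $t$, the event is empty. Note that $t^*$ is not random.

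Every $u\in\mathcal B$ has $p_k(u)>\bar p_{t^*}$. For $u\le u_0$ this follows from $\psi(u)p_k(u)>\gamma\ge\psi(u)\bar p_{t^*}$, and for $u>u_0$ it follows by monotonicity. On the event in (13) we have $t\ge t^*$ and $V_{t^*}\ge V_t\in\mathcal B$, so $p_k(V_{t^*})>\bar p_{t^*}$. Theorem 3.3(i), applied with $t^*$ runs, proves (13).

Write $Q_t=Q(h_t)$. In each run, the held-out records are iid and independent of $h_t$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat Q_t-Q_t|\le\Delta$ for all $t\le T$. We work on this event.

For (a), we have $V_t=\hat U_t$. Let $\psi(u)$ be $u+\Delta$ clipped to $[0,1]$. Then $Q(h^*)\le\psi(\hat U_\tau)$, and the stopping rule gives $\psi(\hat U_\tau)\bar p_\tau\le\gamma$. Outside the event in (13), it follows that $Q(h^*)\,p_k(\hat U_\tau)\le\gamma$. This proves (a), since $Q(h')\ge0$.

For (b), we have $V_t=\min_{s\le t}Q_s$. Let $\psi(u)=u_+$. Since $V_\tau\le Q(h^*)\le\min\{1,\hat U_\tau+\Delta\}$, we have $V_\tau\bar p_\tau\le\gamma$. Also $Q(h^*)-2\Delta\le V_\tau$ and $V'_k\ge0$. Outside the event in (13), the expectation in (b) is therefore at most $V_\tau\,p_k(V_\tau)\le\gamma$. ∎

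*Proof of Corollary 3.5.* Use the quantile representation from Section 2. For $\rho=\frac12$,
$$\mathbb P(W_T\ge0)=\mathbb P\Big(-G_0\le\min_{1\le t\le T}G_t\Big)=\frac1{T+1}.$$
Apply Theorem 3.3(i) with $\delta=1/(T+1)$, so that $z_T(\delta)=0$. It gives $p_1(V_T)<\frac12$ except with probability at most $(1+\eta)/(T+1)$. But $V_T>\mathrm{med}+r\beta$ would imply $p_1(V_T)\ge\mathbb P(f\le\mathrm{med})\ge\frac12$. This controls the lower endpoint. For the upper endpoint, apply the same argument to $-f$. ∎

### A.5 Deferred proofs for Section 4

*Proof of Theorem 4.1.* Let records be uniform on $[2N]$. Draw $s:[2N]\to\{-1,1\}$ uniformly among the functions with sum zero. Put $f(S)=0$ if $\sum_{x\in S}s(x)\ge z\sqrt m$, and $f(S)=1$ otherwise.

For every such $s$, the signs in a fresh sample are iid and uniform. Its robust score is $0$ whenever their sum is at least $z\sqrt m+2r$. This has probability tending to $\Phi(-z)$, which proves the first claim for large $n$.

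Fix such an $n$. Let $A_1,\dots,A_T$ be the subsets that the strategy would choose if every answer were $1$. They depend only on $D$ and the strategy's coins, and the strategy sees a $0$ only if one of them has score $0$. As $N\to\infty$, the joint law of $D$ and the signs $s_i=s(X_i)$ approaches in total variation the law under which the signs are iid, uniform and independent of $D$. Choose $N$ so that the distance is at most $1/20$.

For independent signs, $\sum_is_i\le0$ with probability at least $\frac12$. On that event, $f(D_{A_t})=0$ requires
$$\sum_i\big(\mathbf 1\{i\in A_t\}-\rho\big)s_i\ge z\sqrt m .$$
The squared coefficients sum to $m(1-\rho)$. By Hoeffding's inequality, the displayed event has probability at most $\exp(-z^2/(2(1-\rho)))\le1/(4T)$.

Thus all scores equal $1$ with probability at least $\frac12-\frac14-\frac1{20}=\frac15$, averaged over $s$. The same bound holds for some fixed $s$. ∎

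*Proof of Proposition 4.2.* Put $a=r+1$. Let each record be $1$ with probability $a/n$ and $0$ otherwise. Let $f(S)=0$ if $S$ contains at least $2a$ ones, and $f(S)=1$ otherwise. By Markov's inequality, $D$ contains fewer than $2a$ ones with probability at least $\frac12$. In that case every subsample has score $1$.

A sample with $3a$ ones has robust score $0$. As $n\to\infty$, the probability that a fresh sample has exactly $3a$ ones tends to
$$e^{-\rho a}\frac{(\rho a)^{3a}}{(3a)!}\ \ge\ e^{-a}(\rho/3)^{3a}\ >\ (\rho/5)^{3a}.\qquad∎$$
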